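\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sl}{\mathrm{Sl}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Invariant cones for connected semigroups with interior in $\Sl(d,\R)$:
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Castelani, Cossich, Santana and Viscovini showed that a connected semigroup with
nonempty interior in $\Sl(d,\R)$ preserves a nonzero proper closed convex cone in
$\bigwedge^k\R^d$, $1\le k\le d-1$, exactly when $k$ belongs to its flag type. We
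give a short proof by linear algebra, which quotes nothing from the theory of
semigroups in semisimple Lie groups. In the same way we recover their
controllability criterion for bilinear systems whose matrices generate
$\mathfrak{sl}(d,\R)$.
\end{abstract}

\noindent\textit{AMS 2020 subject classification}: 22E46, 93B05, 20M20, 15B48

\section{Introduction}

This paper is about convex cones as obstructions to controllability. The
motivating object is the bilinear system
\begin{equation}\label{system}
\dot x=Ax+uBx,\qquad x\in\R^d\setminus\{0\},\quad u\in\R,
\end{equation}
where $d\ge2$ and $A,B$ generate the Lie algebra $\mathfrak{sl}(d,\R)$. The
matrices $e^{t(A+uB)}$, $t\ge0$, $u\in\R$, generate a connected semigroup
$S\subset\Sl(d,\R)$ with nonempty interior, and the system is called controllable
if $S$ is transitive on $\R^d\setminus\{0\}$. Do Rocio, San Martin and Santana
\cite{RSS} related the invariant cones of such a semigroup in $\R^d$ to its flag
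type. Castelani, Cossich, Santana and Viscovini \cite{CCSV} completed the picture
by passing to exterior powers.

Let us describe their result. A semigroup $S\subset\Sl(d,\R)$ with nonempty
interior has a smallest nonempty closed invariant set $C$ in the manifold of
complete flags $V_1\subset\cdots\subset V_{d-1}$, called its invariant control
set. The flag type $\Theta(S)$ of San Martin and Tonelli \cite{SMT} is the
smallest set of dimensions such that the subspaces $V_k$, $k\in\Theta(S)$, decide
whether a flag lies in $C$. The main theorem of \cite{CCSV} says that, for
connected $S$, there is a nonzero proper invariant closed convex cone in
$\bigwedge^k\R^d$ if and only if $k\in\Theta(S)$. As a consequence, the absence
of such cones for all $1\le k\le d-1$ characterizes both the equality
$S=\Sl(d,\R)$ and the controllability of (\ref{system}).

The proof in \cite{CCSV}, the only one known to us, rests on the structure theory
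of \cite{SM,SMT}. Its key input is that, for $k\in\Theta(S)$, the invariant
control set in the Grassmannian lies in an open Bruhat cell. The cone is built by
lifting this set through the Pl\"ucker embedding. The consequences use two more
theorems: a proper $S$ has nonempty flag type, and a proper $S$ is not transitive
on $\R^d\setminus\{0\}$.

Here we prove the same theorem and its consequences without quoting any of these
results. The proof passes through a third condition: \emph{every interior element
of $S$ has a gap between its $k$-th and $(k+1)$-th largest eigenvalue moduli}. If
the gap fails, some interior element is scalar on a suitable plane, and this
allows $V_k$ to move freely inside $C$. If the gap holds, interior elements have
a real dominant eigenvalue on $\bigwedge^k\R^d$. Connectedness fixes its sign,
and this keeps the orbit of a vector inside a half-space. That orbit generates
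the cone. The only fact from representation theory that we need is the
irreducibility of $\bigwedge^k\R^d$.

Several ideas come from earlier work. Lemma \ref{attractor} is San Martin's
argument for the uniqueness of $C$ \cite{SM}. Perturbing an element to finite
order and taking a power, as in Lemma \ref{diagonal}, is a standard device in
this area (see e.g.\ \cite[Lemma 2.4]{DSU}). The link between the flag type and
the diagonal parts of interior elements goes back to \cite[Section 4]{SMT}, and
Proposition \ref{whole} is a theorem of \cite{SM,SMT}, proved again here. That
positive dominant eigenvalues produce an invariant cone is a principle due to
Benoist \cite{Be} for groups; see Protasov \cite{Pr} for semigroups. Our passage
from a cone back to the flag type is a shortened form of the argument in
\cite{CCSV}. The contribution of this paper is the direct route through the
eigenvalue gap, which makes the Bruhat cell theorem and the lifting unnecessary.

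Section 2 contains the definitions and two lemmas, and Section 3 two propositions
on cones. In Section 4 we prove the main result, Theorem \ref{main}, and then
apply it to controllability. Section 5 treats convex sets, and Section 6 shows
that the hypotheses are needed.

\section{Preliminaries}

Throughout, $G=\Sl(d,\R)$, $1\le k\le d-1$, and $S\subset G$ is a semigroup whose
interior $U$ is nonempty. Connectedness is assumed only where stated.
Translations are open maps, so $SU\subset U$ and $US\subset U$. A set $X$ is
\textbf{invariant} if $SX\subset X$. We write $r_1(g)\ge\cdots\ge r_d(g)$ for the
moduli of the eigenvalues of $g\in G$, counted with multiplicity.

\begin{lemma}\label{diagonal}
If $g\in U$, then for some $n\ge1$ there is an element of $U$ whose matrix in a
suitable basis is $\diag(r_1(g)^n,\ldots,r_d(g)^n)$.
\end{lemma}

\begin{proof}
By the rational canonical form, $g$ is a direct sum of companion matrices of
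powers of irreducible real polynomials. The roots of each block lie on one circle
$|z|=r$. Move them slightly along this circle, keeping the symmetry under complex
conjugation, so that they become distinct and have arguments in $\pi\mathbb{Q}$.
(A multiple real root splits into conjugate pairs, one copy staying in place if
the multiplicity is odd.) Their product does not change. So the companion
matrices of the new polynomials form an element $g'\in G$ close to $g$, and
$g'\in U$. Each block of $g'$ is diagonalizable over $\mathbb{C}$, and its
eigenvalues are $r$ times roots of unity. If $n$ is a common multiple of the
orders of all these roots of unity, each block of $(g')^n\in U$ is the
corresponding scalar $r^n$.
\end{proof}

Let $\F$ be the manifold of complete flags
$0=V_0\subset V_1\subset\cdots\subset V_d=\R^d$, on which $G$ acts transitively.
The flag of an ordered basis $(u_1,\ldots,u_d)$ is given by
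$V_i=\langle u_1,\ldots,u_i\rangle$. Put
\[
C=\bigcap_{y\in\F}\cl(Sy).
\]

\begin{lemma}\label{attractor}
Suppose that $h\in U$ has matrix $\diag(\lambda_1,\ldots,\lambda_d)$ in some
ordered basis, with $\lambda_1\ge\cdots\ge\lambda_d>0$. Then the flag $f$ of this
basis lies in $C$.
\end{lemma}

\begin{proof}
As $U$ is open, we may assume $\lambda_1>\cdots>\lambda_d$. Let $y=qf$ with
$q\in G$. The open set $Uq$ contains a matrix with nonzero leading principal
minors, that is, a product $LR$ with $L$ unipotent lower triangular and $R$ upper
triangular. Then $Lf=LRf\in Sy$, and $h^nLf=(h^nLh^{-n})f\to f$. Hence
$f\in\cl(Sy)$.
\end{proof}

By the two lemmas $C\ne\emptyset$. Thus $C$ is the smallest nonempty closed
invariant subset of $\F$, or in other words the unique \textbf{invariant control
set}. For $\Theta\subset\{1,\ldots,d-1\}$, let $\pi_\Theta$ be the projection
which retains only the $V_i$ with $i\in\Theta$. Taking preimages shows that
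$\pi_\Theta(C)$ is likewise the invariant control set in $\pi_\Theta(\F)$. The
\textbf{flag type} $\Theta(S)$ is the smallest $\Theta$ such that
$C=\pi_\Theta^{-1}(\pi_\Theta(C))$.

The \textbf{$k$-pencil} $P_k(f)$ of a flag $f$ is the set of flags that agree
with $f$ in every dimension other than $k$. The $k$-pencils are the fibres of the
projection that forgets $V_k$. So the definition of the flag type
reads\footnote{This also shows that a smallest $\Theta$ exists, because any two
flags in a fibre of $\pi_\Theta$ are joined by a chain of $k$-pencils with
$k\notin\Theta$. Indeed, by Gaussian elimination, their bases are related by a
product of upper triangular matrices and transpositions $(k,k+1)$ with
$k\notin\Theta$.}
\begin{equation}\label{type}
k\notin\Theta(S)\iff P_k(f)\subset C\ \text{ for every } f\in C.
\end{equation}

\section{Cones in exterior powers}

Let $E=\bigwedge^k\R^d$, with the natural action of $G$. As in \cite{CCSV}, a
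\textbf{cone} is a closed convex cone other than $\{0\}$ and $E$. The only
$S$-invariant subspaces of $E$ are $\{0\}$ and $E$. Indeed, the stabilizer of
such a subspace is a subgroup containing $U$, so it is the whole connected group
$G$, and $G$ acts irreducibly on $E$.

By Lemma \ref{diagonal} and a small perturbation, we can fix for the rest of the
paper a basis $(e_1,\ldots,e_d)$ and an element
\[
h=\diag(\lambda_1,\ldots,\lambda_d)\in U,\qquad \lambda_1>\cdots>\lambda_d>0.
\]
Put $v=e_1\wedge\cdots\wedge e_k$ and $\lambda=\lambda_1\cdots\lambda_k$. Let
$\ell(w)$ be the coefficient of $v$ when $w\in E$ is expanded in the basis
$e_{i_1}\wedge\cdots\wedge e_{i_k}$, $i_1<\cdots<i_k$. This basis diagonalizes
$h$, and $\lambda$ exceeds all the other eigenvalues. Therefore
\begin{equation}\label{limit}
\lambda^{-n}h^nw\longrightarrow\ell(w)\,v\qquad\text{for every } w\in E.
\end{equation}

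The first proposition constructs a cone from an eigenvalue gap.

\begin{proposition}\label{sign}
Suppose that $S$ is connected and that $r_k(g)>r_{k+1}(g)$ for all $g\in U$. Then
$\ell(gv)\ge0$ for all $g\in S$. Consequently, the orbit $Sv$ generates an
invariant cone.
\end{proposition}

\begin{proof}
The eigenvalues of $g$ on $E$ are the products of $k$ of its eigenvalues on
$\R^d$. So for $g\in U$ exactly one of them, counted with multiplicity, has
maximal modulus. This eigenvalue $\mu(g)$ is real, nonzero and continuous in
$g\in U$. The set $hS\subset U$ is connected and $\mu(h^2)=\lambda^2$, hence
$\mu>0$ on $hS$.

Now let $g\in S$. For $n\ge1$ we have $h^ng\in hS$, so the operator
$\lambda^{-n}h^ng$ on $E$ has its spectral radius as an eigenvalue. By continuity
of the spectrum the same holds for the limit, which by (\ref{limit}) is
$w\mapsto\ell(gw)v$. The eigenvalues of the limit are $0$ and $\ell(gv)$, and so
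$\ell(gv)\ge0$. The closed convex cone generated by $Sv$ is invariant, nonzero,
and contained in the half-space $\ell\ge0$.
\end{proof}

The second shows what any invariant cone must contain.

\begin{proposition}\label{contains}
If $W\subset E$ is an invariant cone, then $W\cap-W=\{0\}$, and $W\cup-W$
contains the line $\bigwedge^kV_k$ for every flag $(V_i)\in C$.
\end{proposition}

\begin{proof}
The subspaces $W\cap-W\ne E$ and $W-W\ne\{0\}$ are invariant, so they equal
$\{0\}$ and $E$ respectively. In particular $\ell(w)\ne0$ for some $w\in W$, and
$\ell(w)v\in W$ by (\ref{limit}). Thus the set of flags with
$\bigwedge^kV_k\subset W\cup-W$ is nonempty. It is closed and invariant, so it
contains $C$.
\end{proof}

\section{Eigenvalues, flag type and controllability}

We can now prove the main theorem of \cite{CCSV}, which is the equivalence of
(i) and (iii) below.

\begin{theorem}\label{main}
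Let $S\subset\Sl(d,\R)$ be a connected semigroup with nonempty interior, and let
$1\le k\le d-1$. The following are equivalent:
\begin{itemize}
\item[(i)] $k\in\Theta(S)$;
\item[(ii)] $r_k(g)>r_{k+1}(g)$ for every $g\in\mathrm{int}\,S$;
\item[(iii)] there is an $S$-invariant cone in $\bigwedge^k\R^d$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Suppose that $r_k(g)=r_{k+1}(g)$ for some $g\in U$. Lemma
\ref{diagonal} gives an element of $U$ which is diagonal in a basis
$(u_1,\ldots,u_d)$, has positive nonincreasing entries, and is scalar on the
plane $\langle u_k,u_{k+1}\rangle$. Its matrix stays the same if $u_k,u_{k+1}$
are replaced by any other basis of this plane. The flags of the resulting bases
make up a whole $k$-pencil, which lies in $C$ by Lemma \ref{attractor}. Hence
\[
D=\{f\in\F:\ P_k(f)\subset C\}
\]
is nonempty. Since $P_k(qf)=qP_k(f)$ for $q\in G$, and $C$ is closed and
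invariant, $D$ is closed and invariant too. So $C\subset D$, and
$k\notin\Theta(S)$ by (\ref{type}).

(ii)$\Rightarrow$(iii). This is Proposition \ref{sign}.

(iii)$\Rightarrow$(i). Let $W$ be an invariant cone and suppose that
$k\notin\Theta(S)$. By (\ref{type}), $C$ contains a $k$-pencil. Along this pencil
the lines $\bigwedge^kV_k$ fill a plane
\[
\Pi=\{u_1\wedge\cdots\wedge u_{k-1}\wedge(\alpha u_k+\beta u_{k+1}):\
\alpha,\beta\in\R\}.
\]
By Proposition \ref{contains}, $W$ and $-W$ split $\Pi\setminus\{0\}$ into two
disjoint relatively closed sets. Each is the negative of the other, so both are
nonempty. This is impossible, because $\Pi\setminus\{0\}$ is connected.
\end{proof}

For the applications we need to know when the flag type is empty.

\begin{proposition}\label{whole}
$\Theta(S)=\emptyset$ if and only if $S=G$.
\end{proposition}

\begin{proof}
The condition $\Theta(S)=\emptyset$ means $C=\F$, which holds for $S=G$.
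Conversely, let $C=\F$. For $x,y\in\F$ the orbit $Sx$ is dense, so it meets the
open set $U^{-1}y$. Hence $S$ is transitive on $\F$.

Read indices modulo $d$, and let $f_j$ be the flag of
$(e_{j+1},\ldots,e_{j+d})$. Then $h$ fixes $f_j$ and acts on its quotient
$V_i/V_{i-1}$ by the scalar $\lambda_{i+j}$. Choose $g_1,\ldots,g_d\in S$ with
$g_jf_{j-1}=f_j$. The product $b=g_d\cdots g_1$ fixes $f_0$, so it is upper
triangular. Put $a=\diag(|b_{11}|^{-1},\ldots,|b_{dd}|^{-1})\in G$. For large $n$
we have $ha^{1/n}\in U$, hence $h^na\in U$, and so
\[
g=(g_dh^n)\cdots(g_2h^n)(g_1h^n)\,a\in U.
\]
This matrix also fixes $f_0$. Following the $i$-th quotient through
$f_0,f_1,\ldots,f_d=f_0$, we find that its diagonal entries are
\[
g_{ii}=\frac{b_{ii}}{|b_{ii}|}\prod_{j=0}^{d-1}\lambda_{i+j}^{\,n}
=\pm(\det h)^n=\pm1.
\]
By Lemma \ref{diagonal} the identity lies in $U$. Since $G$ is connected, $S=G$.
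\end{proof}

Theorem \ref{main} and Proposition \ref{whole} together give the next statement.

\begin{theorem}\label{group}
A connected semigroup with nonempty interior in $\Sl(d,\R)$ is the whole group if
and only if it preserves no cone in any of the spaces $\bigwedge^k\R^d$,
$1\le k\le d-1$.
\end{theorem}

We return to the system (\ref{system}). Its semigroup $S$ is path connected, as
one sees by shrinking all the times to zero. By the accessibility theorem of
Jurdjevic and Sussmann \cite{JS}, $S$ has nonempty interior in $G$ when $A$ and
$B$ generate $\mathfrak{sl}(d,\R)$.

\begin{theorem}\label{control}
Suppose that $A$ and $B$ generate $\mathfrak{sl}(d,\R)$, $d\ge2$. Then
(\ref{system}) is controllable if and only if its semigroup preserves no cone in
any of the spaces $\bigwedge^k\R^d$, $1\le k\le d-1$.
\end{theorem}

\begin{proof}
If there is no invariant cone, then $S=G$, which is transitive on
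$\R^d\setminus\{0\}$. Conversely, suppose that there is one in $\bigwedge^k\R^d$.
The number $\ell(gv)$ is the determinant of the upper left $k\times k$ block of
$g$, and by Theorem \ref{main} and Proposition \ref{sign} it is nonnegative on
$S$. If some $g\in S$ sent $e_1$ to $e_d$, this block of $hg\in U$ would have a
zero column. But a singular matrix is a limit of matrices with negative
determinant. Perturbing the block, and multiplying the whole matrix by a positive
scalar to stay in $G$, we would get $g'\in U$ with $\ell(g'v)<0$. Hence
$e_d\notin Se_1$, and the system is not controllable.
\end{proof}

\section{Flag type and convex sets}

The extension to convex sets in \cite[Section 5]{CCSV} also follows from
(\ref{limit}).

\begin{theorem}\label{convex}
Let $S\subset\Sl(d,\R)$ be a connected semigroup with nonempty interior, and let
$1\le k\le d-1$. Then $k\in\Theta(S)$ if and only if $E=\bigwedge^k\R^d$ contains
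an $S$-invariant convex set other than $\emptyset$, $\{0\}$ and $E$.
\end{theorem}

\begin{proof}
An invariant cone is such a set. So, by Theorem \ref{main}, it suffices to
produce an invariant cone from such a set $K$. Since $K\ne E$ is convex, some
linear functional $\phi\ne0$ is bounded below on $K$. The span of $K$ is
invariant and nonzero, so it is $E$, and $z=\ell(w)v\ne0$ for some $w\in K$.
Moreover $\lambda>1$, because the $\lambda_i$ decrease strictly and have product
$1$. Hence, for all $g\in S$,
\[
\phi(gz)=\lim_{n\to\infty}\lambda^{-n}\phi(gh^nw)\ge0.
\]
Thus $Sz$ lies in a half-space and generates an invariant cone.
\end{proof}

\section{Examples}

In the proof of Theorem \ref{main}, connectedness serves only to fix the sign of
$\mu$. The following semigroup, taken from \cite{CCSV}, shows what happens when
both signs occur.

\begin{example}
Let $S^+$ consist of the matrices in $\Sl(2,\R)$ with positive entries, and let
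$S=S^+\cup-S^+$. This is an open proper semigroup, so $\Theta(S)=\{1\}$ by
Proposition \ref{whole}. An invariant cone containing $w\ne0$ would contain both
$gw$ and $-gw$ for $g\in S^+$, contrary to Proposition \ref{contains}. So
Theorems \ref{main} and \ref{group} fail without connectedness.
\end{example}

The Lie algebra hypothesis of Theorem \ref{control}, which in \cite{CCSV} appears
in the discussion preceding the statement, is needed as well.

\begin{example}
Let $d=2$ and let $A=B$ be a nonzero skew-symmetric matrix. Then
$S=\mathrm{SO}(2)$ preserves no cone in $\R^2$. Yet the system is not
controllable, since its trajectories stay on circles.
\end{example}

\end{document}
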